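# Leaky Rotations: Limiting Adversarial Reconstruction When the Key Is Partly Known

Claude

*Autonomous unpublished manuscript*

## Abstract

A secret rotation lets a data owner hand confidential prediction targets to an outside provider without adding noise. Segalini et al. proved that, under ideal Gaussian encoding, no attack on their scheme Decoy can guarantee an error below the target variance. However, this bound does not cover a single leaked target, a single leaked key bit, or a slightly imperfect encoder. We extend it to all three cases:

*(i)* after $m$ targets and $B$ arbitrary bits about a $k$-dimensional key leak, the error on every property of the targets is still at least $(1-m/k)\,2^{-2B/(k-m-2)}$ times its variance;

*(ii)* a refined bound and an explicit attack determine the key information needed for a given error to within three bits, uniformly in the dimension and the error;

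*(iii)* for bounded targets, a bound of the same form holds without Gaussian encoding, up to an additive term.

The core of the proof is a nearly sharp spectral-gap inequality for random rotations of bounded relative entropy. It requires no smoothness of the decoder.

## 1 Introduction

An organization that outsources model training often cannot reveal the values it wants to predict. A utility, for example, may want a demand forecast while keeping its meter readings private. It can encode the readings, let a provider fit a model to the encodings, and decode the forecasts itself.

Decoy, introduced by Segalini et al. [1], follows this approach. It reshapes each target toward a standard Gaussian vector, applies one secret rotation, and releases only the direction. Its main theorem [1, Section 5.2] assumes exact reshaping. It states that every attack has mean squared error (MSE) at least $\operatorname{Var}(Y)$ on some target set that produces the same release.

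Keys and targets, however, may not stay entirely secret. In the experiments of [1], enough leaked pairs of targets and encodings permit accurate reconstruction. Those experiments also use encoders that are only approximately Gaussian. The theorem does not say how quickly the protection declines in either case.

One might expect the answer to depend on the decoder, since an irregular decoder could turn a few key bits into an accurate estimate. We show that this cannot happen. Up to three bits of leakage, no property of the targets is easier to reconstruct than one coordinate of the encoded direction. Our **contributions** are as follows:

- **Reconstruction bound after leakage.** Theorem 1 bounds the error on every square-integrable property after targets and key information leak. The theorem of [1] is its zero-leakage case for the full target. We also obtain a bound for all but an exponentially small fraction of keys.
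- **A nearly matching attack.** The factor $1-m/k$ for $m$ leaked pairs is exact. The dependence on key information is exact up to an additive constant below three bits.
- **Reconstruction bound without ideal encoding.** Theorem 2 allows non-Gaussian encodings, dependent records, and arbitrary side information. For a small encoding divergence $\varepsilon$ per independent record, protection lasts for order $k/\varepsilon$ records. A second attack shows that this order is optimal.

## 2 Related Work

**Table 1.** Guarantees for a secret rotation in dimension $k$. Information is in nats, and $c,C$ are unspecified constants.

| Result | Provider's knowledge of the key | Lower bound on error / variance |
|---|---|---|
| Segalini et al. [1] | None | $1$ |
| Implied by Ellis et al. [2] | Lies in a symmetric set of measure $e^{-L}$, with $L\le ck$ | $1-CL/k$ |
| **Theorem 1 (ours)** | $m$ pairs and any $L$ nats | $(1-m/k)\,e^{-2L/(k-m-2)}$ |

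We group earlier results into attacks, reconstruction bounds, and spectral estimates. Table 1 lists the closest guarantees.

**Attacks with leaked pairs.** Liu et al. [3] and Giannella et al. [4] attack distance-preserving encodings using known records. They exploit the fact that known pairs determine the rotation on their span, as we do. Nouyep et al. [5] evaluate related attacks on protected embeddings. *These attacks do not establish what remains hidden after an arbitrary nonlinear decoder.*

**Reconstruction bounds.** Maeng et al. [6] use Fisher information to bound the error against randomized encoders. Hwang et al. [7] extend this approach to deterministic encoders that discard a fixed subspace. Xiao et al. [8] give information-theoretic guarantees for masking combined with noise. Bourne and Allison [9] combine a leakage bound with the Shannon lower bound, which loses a factor $e^{-2L}$ when $L$ nats leak about a scalar property. *None of these bounds gives the rate at which a noiseless rotation loses its protection as the key leaks.*

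**Spectral estimates.** The closest mathematical result is due to Ellis, Kindler, Lifshitz, and Minzer [2, Theorem 2.1]. For large $k$, take a symmetric subset of $SO(k)$ of measure $\alpha\ge e^{-ck}$. They show that averaging over it has nontrivial spectrum of modulus at most $\sqrt{C\log(1/\alpha)/k}$. Their theorem covers all representations and other compact Lie groups. We treat only the action on the sphere, where Proposition 1 gives $\sqrt{1-\alpha^{2/(k-2)}}$ for every $\alpha$.

Their proof uses hypercontractivity, while ours uses gradients of spherical harmonics. Our passage to the stabilizer of a point is in the spirit of Herz's majorization principle [10]. Lemma 2 uses the integration-by-parts identity behind zero biasing [11] and Stein's method for eigenfunctions [12]. Lemma 3 is a trace computation of the kind used for Kac's walk [13]. Theorem 2 uses the change-of-measure argument of information-theoretic generalization bounds [14].

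*To our knowledge, the optimal exponent for arbitrary functions on the sphere, at every level of leakage, is new.*

## 3 Risk of Leaking the Secret Rotation

We first describe what the provider observes. We then give two attacks, which limit what any guarantee can promise.

### 3.1 Outsourcing Setting and Threat Model

The owner holds $n$ records $(X_i,Y_i)$. Each target $Y_i\in[a,b]^T$ has the distribution of a random vector $Y$. If centering is used, $Y$ denotes the centered residual. The owner fixes a measurable encoder $\mathcal E$ into $\mathbb R^k$ and a measurable decoder $\mathcal D$. It draws a uniform key $Q_0\in O(k)$, independently of the records, and releases
$$
\mathcal O=\{(X_i,Z_i)\}_{i=1}^n,\qquad Z_i=Q_0\frac{\mathcal E(Y_i)}{\|\mathcal E(Y_i)\|}.
$$

We let the provider know $\mathcal E$, $\mathcal D$, and the target distribution. It outputs estimates $\widehat h_i$ of a *property* $h(Y_i)$, where $h$ is any vector-valued map with $\mathbb E\|h(Y)\|^2<\infty$. The identity map gives full reconstruction. Variances of vectors are summed over coordinates.

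Throughout, $\gamma=\mathcal N(0,I_k)$, and $\chi_k$ is the law of the length of a vector drawn from $\gamma$. We write $\sigma$ and $\mu$ for the uniform probability measures on the sphere and the orthogonal group under discussion. Relative entropy $\mathrm{KL}$ and mutual information $\mathrm I$ use natural logarithms.

**Assumption 1 (Ideal encoding [1]).**

(a) $\mathcal D(\mathcal E(Y))=Y$ almost surely.

(b) $\mathcal E(\mathcal D(V))=V$ almost surely for $V\sim\gamma$.

(c) $\mathcal E(Y)\sim\gamma$.

**Definition 1 (Leak).** For $0\le m<n$, an *$(m,L)$-leak* consists of the first $m$ targets and a message $S$. The message is a possibly randomized function of the key and these targets. For every fixed value of the targets, it satisfies $\mathrm I(Q;S)\le L$ when the key $Q$ is uniform.

Any message of $B$ bits qualifies with $L=B\log2$. When $m>0$, we assume that $Y_1,\dots,Y_m,Y_i$ are independent for each $i>m$. This excludes, for example, copies of leaked records. All other dependence among targets and inputs is allowed.

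Following [1], we compare the target sets that different keys would map to the same release.

**Definition 2 (Indistinguishable target sets).** Under Assumption 1, draw $R_1,\dots,R_n\sim\chi_k$ independently of each other and of everything else. For $Q\in O(k)$, let
$$
\widetilde Y_i^Q=\mathcal D(R_iQ^\top Z_i).
$$
Give the attack $\mathcal O$ and the leak generated from $Q$ and $\widetilde Y^Q$. Its error is
$$
\mathrm{MSE}_Q=\frac1{n-m}\sum_{i>m}\mathbb E\big\|\widehat h_i-h(\widetilde Y_i^Q)\big\|^2 .
$$

For each $Q$, we have $R_iQ^\top Z_i\sim\gamma$. Hence $\widetilde Y_i^Q$ has the target distribution, and the key $Q$ encodes it as $Z_i$. These sets are therefore indistinguishable in the sense of [1]. If the records are independent and the attack ignores the inputs, $\mathrm{MSE}_Q$ is exactly its error on the true targets under the key $Q$.

### 3.2 Reconstruction from Leaked Pairs and Key Information

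Fix a unit vector $e$, and consider the *axis property*
$$
h_e(Y)=\big\langle e,\ \mathcal E(Y)/\|\mathcal E(Y)\|\big\rangle .
$$
Under the key $Q$, its value on record $i$ is $\langle Qe,Z_i\rangle$. The provider thus needs only the vector $Qe$.

In our **axis attack**, the leaked pairs reveal the component of $Qe$ in their span. The message is a noisy copy of the remaining component. With $q=k-m\ge3$, Appendix A shows that an $(m,L)$-leak gives, for every key,
$$
\mathrm{MSE}_Q\le\Big(1-\frac mk\Big)\min\Big\{e^{-2L/q},\ e^{-2(L-1/2)/(q-1)}\Big\}\operatorname{Var}(h_e(Y)).\tag{1}
$$
The appendix also gives ideal encodings for which the relative error of full reconstruction comes arbitrarily close to that of this attack.

### 3.3 Reconstruction through an Imperfect Encoder

An imperfect encoder can reveal the key through the release itself. Suppose the encodings are independent and slightly biased toward $e$, each with divergence $\varepsilon$ from $\gamma$. Our **mean-direction attack** estimates $Qe$ by averaging the released vectors.

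Appendix B gives an example in which, for fixed $k$, as $\varepsilon\to0$ and $n\varepsilon\to J$, the error is at most
$$
\frac{1+o(1)}{1+2J/k}\operatorname{Var}(h_e(Y)).\tag{2}
$$
An arbitrarily small imperfection can therefore remove the protection once enough records are released.

## 4 Privacy Analysis

A leak leaves the provider with a posterior distribution over keys. Its error is at least the spread of the decoded property under this posterior. We bound this spread using only the posterior's relative entropy (Section 4.1). We then apply the bound to leaks (Section 4.2) and imperfect encoders (Section 4.3).

We use standard properties of relative entropy [15]. In particular, Gibbs' inequality gives $\mathrm{KL}(P\|\sigma)\ge\mathbb E_P\log p$ whenever $p\ge0$ and $\int p\,d\sigma\le1$.

We also use the orthogonal decomposition of $L^2(\mathbb S^{q-1})$ into the spaces $\mathcal H_\ell$ of spherical harmonics [16]. Each is invariant and irreducible under $O(q)$. For $f\in\mathcal H_\ell$ and smooth $g$, the spherical gradients satisfy
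$$
\int\langle\nabla f,\nabla g\rangle\,d\sigma=\lambda\int fg\,d\sigma,\qquad\lambda=\ell(\ell+q-2).\tag{3}
$$

### 4.1 Reconstruction Error under a Partly Known Rotation

Suppose a random rotation nearly carries one spherical harmonic to another. By (3), it then aligns their gradients equally well, whatever the degree. Aligning a gradient constrains $q-2$ degrees of freedom of the rotation. Matching the function values constrains one more. The next two lemmas measure the information that each constraint requires.

**Lemma 1 (Cost of aligning a direction).** Let $P$ be a distribution on $\mathbb S^d$, with $d\ge1$. Let $c=\mathbb E_P\langle x,e\rangle$ for a unit vector $e$. Then
$$
\mathrm{KL}(P\|\sigma)\ge\frac d2\log\frac1{1-c^2}.
$$

*Proof.* If $|c|=1$, both sides are infinite. Otherwise, take the classical conformal density
$$
p(x)=\bigg(\frac{\sqrt{1-c^2}}{1-c\langle x,e\rangle}\bigg)^d .
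$$
It integrates to one. Indeed, $y=\langle x,e\rangle$ has density proportional to $(1-y^2)^{d/2-1}$, and the substitution $y'=(y-c)/(1-cy)$ gives
$$
(1-y'^2)^{d/2-1}dy'=p\,(1-y^2)^{d/2-1}dy .
$$
Since $\log p$ is convex in $y$, the inequalities of Gibbs and Jensen give the claim. ∎

**Lemma 2 (Cost of matching values).** Let $f,g\in\mathcal H_\ell$ have unit $L^2$ norm, with $\ell\ge1$. Set $t=\|\nabla f\|/\sqrt\lambda$ and $s=\|\nabla g\|/\sqrt\lambda$. Let $U,W$ be possibly dependent uniform points of the sphere such that
$$
\mathbb E[g(U)f(W)]=\rho\in(0,1),\qquad\mathbb E[s(U)t(W)]\ge\rho .
$$
Let $\nu_u$ be the law of $W$ given $U=u$, and let $\delta=1-\rho^2$. Then
$$
J_1:=\int s(u)^2\,\mathrm{KL}(\nu_u\|\sigma)\,d\sigma(u)\ \ge\ \frac12\log\frac1\delta-\log4 .
$$

*Proof.* The claim is trivial for $\delta\ge1/16$, so assume $\delta<1/16$. Inside expectations, write $s=s(U)$ and $t=t(W)$. By (3), $\mathbb Es^2=\mathbb Et^2=1$. Thus $\mathbb E^*[\,\cdot\,]=\mathbb E[s^2\,\cdot\,]$ defines a probability measure under which $s>0$. Set $r=t/s$ and $\epsilon=\mathbb E(t-s)^2$. Then
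$$
\epsilon\le\frac{2\delta}{1+\rho}\le\frac{16}{15}\delta<\frac1{15},\qquad
\mathbb E^*(r-1)=-\frac\epsilon2,\qquad
\mathbb E^*(r-1)^2\le\epsilon.\tag{4}
$$

We first construct a test density. Let $\phi$ be a smooth probability density on $\mathbb R$ with distribution function $\Phi$. Applying (3) to $f$ and $\Phi(f)-\frac12$ gives
$$
\int t^2\phi(f)\,d\sigma=\int f\,\big(\Phi(f)-\tfrac12\big)\,d\sigma\le\frac12 .
$$
When $s(u)>0$, let $\phi_u$ be the normal density with mean $\rho g(u)$ and variance $\delta s(u)^2$. The function $p_u(w)=2t(w)^2\phi_u(f(w))$ then has integral at most one. With $p=p_U(W)$, Gibbs' inequality gives
$$
J_1\ge\mathbb E^*\log\Big(\frac1{16}+\frac{15}{16}p\Big).
$$

The density $p$ is small where $t$ is much smaller than $s$. We discount these points with the weight
$$
\theta=1-\max(1-r,0)^2\in[0,1],
$$
setting $\theta=0$ when $s=0$. By (4), $\mathbb E^*(1-\theta)\le\epsilon$. A sum of nonnegative terms is at least each term, so, with $0\log0=0$,
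$$
J_1\ge\mathbb E^*[\theta\log p]-\epsilon\log16-\log\frac{16}{15}.\tag{5}
$$
Where $\theta>0$, we have
$$
\log p=\Lambda+\log s+2\log r-\frac{(f(W)-\rho g(U))^2}{2\delta s^2},\qquad
\Lambda=\frac12\log\frac2{\pi\delta}>0 .
$$
We bound the four terms in turn.

1. We have $\mathbb E^*[\theta\Lambda]\ge\Lambda-\epsilon\Lambda$. Since $\delta\log(1/\delta)$ increases on $(0,1/16]$, (4) gives $\epsilon\Lambda\le(\log4)/15$.

2. From $s^2\log s\ge(s^2-1)/2$, we get $\mathbb E^*[\theta\log s]\ge(\mathbb E^*\theta-1)/2\ge-\epsilon/2$.

3. We have $\theta\log r\ge(r-1)-(r-1)^2/2$. This is standard for $r\ge1$. For $r=1-x<1$, it follows from
$$
(1-x^2)\log(1-x)=-x-\frac{x^2}2+\sum_{j\ge3}\Big(\frac1{j-2}-\frac1j\Big)x^j .
$$
Hence (4) gives $2\,\mathbb E^*[\theta\log r]\ge-2\epsilon$.

4. Since $\mathbb E(f(W)-\rho g(U))^2=\delta$, the last term contributes at least $-1/2$.

Substituting into (5) and using $\epsilon<1/15$,
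$$
\frac12\log\frac1\delta-J_1\le\frac12\log\frac\pi2+\frac12+\log\frac{16}{15}+\frac{\log4+5/2+\log16}{15}<1.24<\log4 .\qquad\blacksquare
$$

For $q\ge3$ and $J\ge0$, define
$$
\Psi_q(J)=\max\Big\{e^{-2J/(q-2)},\ e^{-2(J+\log4)/(q-1)}\Big\}.
$$
This function is convex and decreasing, and $\Psi_q(0)=1$.

**Proposition 1 (Spread under a partly known rotation).** Let $q\ge3$, and let $\nu$ be a distribution on $O(q)$ with $J=\mathrm{KL}(\nu\|\mu)<\infty$. Every square-integrable, vector-valued $f$ on $\mathbb S^{q-1}$ satisfies
$$
\int\operatorname{Var}_{Q\sim\nu}\big(f(Qu)\big)\,d\sigma(u)\ \ge\ \Psi_q(J)\operatorname{Var}_\sigma(f).
$$

*Proof.* Let $Kf(u)=\mathbb Ef(Qu)$. The left side equals $\|f\|_{L^2}^2-\|Kf\|_{L^2}^2$. Since $K$ preserves each $\mathcal H_\ell$, both sides add over coordinates and harmonic components. Constants contribute zero. It therefore suffices to treat a scalar $f\in\mathcal H_\ell$ of unit norm, with $\ell\ge1$.

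Let $\rho=\|Kf\|_{L^2}$ and $\delta=1-\rho^2$. We must show that $\delta\ge\Psi_q(J)$, and we may assume $\rho>0$. Set $g=Kf/\rho$, and define $s,t$ as in Lemma 2. Draw $U\sim\sigma$ independently of $Q\sim\nu$, and let $W=QU$. Then $W$ is uniform and $\mathbb E[g(U)f(W)]=\rho$.

Let $e_f,e_g$ be the unit directions of the two gradients. Where a gradient vanishes, choose a unit tangent vector measurably. Define
$$
c(u,w)=\mathbb E\big[\langle e_f(w),Qe_g(u)\rangle\ \big|\ U=u,\ W=w\big].
$$
The gradient of $u\mapsto f(Qu)$ is $Q^\top\nabla f(Qu)$. Applying (3) to this function and $g$, and averaging over $Q$, gives
$$
\mathbb E[s(U)\,t(W)\,c(U,W)]=\rho .
$$
The bound $|c|\le1$ and the Cauchy–Schwarz inequality now give, respectively,
$$
\mathbb E[s(U)t(W)]\ge\rho,\qquad\mathbb E[s(U)^2c(U,W)^2]\ge\rho^2.\tag{6}
$$

Fix $u$, and let $\nu_u$ be the law of $Qu$. Under $\mu$ conditioned on $Qu=w$, the vector $Qe_g(u)$ is uniform on the unit sphere of $w^\perp$. This sphere has dimension $q-2$. The chain rule, data processing, and Lemma 1 therefore give
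$$
J\ge\mathrm{KL}(\nu_u\|\sigma)+\frac{q-2}2\int\log\frac1{1-c(u,w)^2}\,d\nu_u(w).
$$
Integrate this against the probability measure $s(u)^2d\sigma(u)$. The function $x\mapsto-\log(1-x)$ is convex and increasing, so Jensen's inequality and (6) yield
$$
J\ge J_1+\frac{q-2}2\log\frac1\delta .
$$
In particular, $\rho<1$. Using $J_1\ge0$ gives the first term of $\Psi_q$. Using Lemma 2, whose remaining hypothesis is in (6), gives the second. ∎

### 4.2 Reconstruction Error after Leakage

Exact pairs carry infinite information about the key, so we account for them separately. They determine the key on a subspace and leave it free on the complement.

For a subspace $A\subset\mathbb R^k$, let $G_A$ be the group of orthogonal maps that fix $A$ pointwise. Let $\Pi_A$ average a function on the sphere over $G_A$. It is the orthogonal projection onto the invariant functions.

**Lemma 3 (Variance hidden from a random subspace).** Let $A$ be a uniformly random subspace of dimension $m\le k-2$. Every square-integrable $f$ on $\mathbb S^{k-1}$ satisfies
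$$
\mathbb E\|f-\Pi_Af\|_{L^2}^2\ge\Big(1-\frac mk\Big)\operatorname{Var}_\sigma(f).
$$

*Proof.* The case $m=0$ is immediate, so let $m\ge1$. The operator $\mathbb E\,\Pi_A$ is self-adjoint, preserves each $\mathcal H_\ell$, and commutes with $O(k)$. It is therefore a scalar on $\mathcal H_\ell$. Taking traces, this scalar is the dimension of the $G_A$-invariant subspace of $\mathcal H_\ell$ divided by $\dim\mathcal H_\ell$. We show that it is at most $m/k$ for $\ell\ge1$.

Let $N(j,\ell)=\binom{\ell+j-1}{\ell}$, the number of monomials of degree $\ell$ in $j$ variables. In coordinates $(x',x'')\in A\oplus A^\perp$, an invariant polynomial has the form $\sum_j\|x''\|^{2j}p_j(x')$. If it is harmonic, then
$$
\Delta p_j+(2j+2)(2j+k-m)\,p_{j+1}=0 ,
$$
so $p_0$ determines it. The invariant subspace thus has dimension at most $N(m,\ell)$.

Since $N(j,\ell)/j$ is nondecreasing in $j$, we have $N(m,\ell)\le\frac m{k-1}N(k-1,\ell)$. The standard dimension formula gives
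$$
\dim\mathcal H_\ell=\Big(1+\frac\ell{\ell+k-2}\Big)N(k-1,\ell)\ge\frac k{k-1}N(k-1,\ell).
$$
The ratio is therefore at most $m/k$. ∎

**Theorem 1 (Reconstruction bound after leakage).** Suppose Assumption 1 holds and $q=k-m\ge3$. For every property $h$, every $(m,L)$-leak, and every attack, the following hold.

(a) The error averaged over keys satisfies
$$
\int\mathrm{MSE}_Q\,d\mu(Q)\ \ge\ \Big(1-\frac mk\Big)\Psi_q(L)\operatorname{Var}(h(Y)).
$$
In particular, some indistinguishable target set has at least this error.

(b) Suppose the message takes at most $2^B$ values, and let $\tau>0$. All keys outside a set of measure at most $e^{-\tau}$ satisfy
$$
\mathrm{MSE}_Q\ \ge\ \Big(1-\frac mk\Big)\Psi_q(B\log2+\tau)\operatorname{Var}(h(Y)).
$$

*Proof.* Draw $Q$ from a prior $\pi$, independently of $\mathcal O$ and the radii. Let $P=(\widetilde Y_1^Q,\dots,\widetilde Y_m^Q)$ be the leaked targets. For every fixed key, they are independent samples from the target distribution. Hence $P$ is independent of $Q$, and
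$$
\mathbb E\big[\mathrm{KL}(\mathrm{law}(Q\mid P,S)\,\|\,\mu)\ \big|\ P=p\big]=\mathrm I(Q;S\mid P=p)+\mathrm{KL}(\pi\|\mu).\tag{7}
$$
Suppose (7) is at most $J$ for all $p$. We show that every record $i>m$ has expected error at least $(1-m/k)\Psi_q(J)\operatorname{Var}(h(Y))$.

*Averaging over the radius.* Define
$$
f(u)=\mathbb E_{R\sim\chi_k}h(\mathcal D(Ru)),\qquad v_0=\operatorname{Var}(h(Y))-\operatorname{Var}_\sigma(f)\ge0 .
$$
The radius $R_i$ is independent of $Q$ and of everything the attack sees. The error on record $i$ therefore equals
$$
v_0+\mathbb E\|\widehat h_i-f(Q^\top Z_i)\|^2 .
$$

*Passing to the posterior.* Let $\nu$ be the law of $Q$ given $(P,Z_1,\dots,Z_m,S)$. Given $Z_1,\dots,Z_m$, the triple $(Q,P,S)$ is independent of $\mathcal O$. Hence $\nu$ is also the posterior given the attack's whole view. Moreover, $Z_i$ is uniform and independent of $Z_1,\dots,Z_m$, so it is independent of $\nu$. The error is thus at least
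$$
v_0+\mathbb E\int\operatorname{Var}_{Q\sim\nu}\big(f(Q^\top z)\big)\,d\sigma(z).\tag{8}
$$

*Restricting to the remaining rotations.* The directions $u_j=Q^\top Z_j$, for $j\le m$, are functions of $P$. They span a uniformly random subspace $A$ of dimension $m$. The posterior is supported on the coset
$$
\{Q:Qu_j=Z_j\text{ for all }j\le m\}=Q_1G_A .
$$
Let $J'$ be its divergence from the uniform measure on this coset. Given $P$, the vectors $Z_1,\dots,Z_m$ are functions of $Q$. The chain rule and (7) therefore give $\mathbb E[J'\mid P]\le J$.

Write $Q^\top=GQ_1^\top$. Under $\nu$, the element $G\in G_A\cong O(q)$ has divergence $J'$ from uniform. For $z\sim\sigma$, write
$$
Q_1^\top z=x+\sqrt{1-\|x\|^2}\,v ,
$$
where $x\in A$, and $v$ is independent of $x$ and uniform on the unit sphere of $A^\perp$. The map $G$ acts only on $v$. Applying Proposition 1 for each fixed $x$ and integrating gives
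$$
\int\operatorname{Var}_{Q\sim\nu}\big(f(Q^\top z)\big)\,d\sigma(z)\ge\Psi_q(J')\,\|f-\Pi_Af\|_{L^2}^2 .
$$
The last factor depends only on $P$. Apply Jensen's inequality conditionally on $P$, and then Lemma 3. This shows that (8) is at least
$$
v_0+\Big(1-\frac mk\Big)\Psi_q(J)\operatorname{Var}_\sigma(f)\ge\Big(1-\frac mk\Big)\Psi_q(J)\operatorname{Var}(h(Y)).
$$

*Choosing the prior.* For (a), take $\pi=\mu$ and $J=L$. For (b), suppose the keys that violate the bound have measure greater than $e^{-\tau}$, and let $\pi$ be uniform on them. Then (7) is at most $B\log2+\tau$. The average error over these keys thus satisfies the bound that each of them violates, a contradiction. ∎

Taking $m=L=0$ and $h(y)=y$ in (a) recovers the theorem of [1].

### 4.3 Reconstruction Error without Ideal Encoding

We now drop conditions (b) and (c) of Assumption 1 and measure the error on the true targets. The provider knows the entire joint distribution. Besides $Z_1,\dots,Z_n$, it sees a random variable $\mathcal K$ that may depend arbitrarily on the key and the records. Any shared inputs that the attack uses are part of $\mathcal K$.

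With $V_i=\mathcal E(Y_i)$, define
$$
J=\mathrm{KL}\big(\mathrm{law}(V_1,\dots,V_n)\,\|\,\gamma^{\otimes n}\big)+\mathrm I(Q_0,V_1,\dots,V_n;\mathcal K).
$$
The first term accounts for imperfect reshaping and dependence between records. The second accounts for side information.

**Theorem 2 (Reconstruction bound without ideal encoding).** Suppose Assumption 1(a) holds, $k\ge3$, and $J<\infty$. If the range of $h\circ\mathcal D$ has diameter at most $M$, every attack satisfies
$$
\frac1n\sum_{i=1}^n\mathbb E\|\widehat h_i-h(Y_i)\|^2\ \ge\ \Psi_k(J)\operatorname{Var}(h(Y))-M^2\sqrt{J/n}.
$$

*Proof.* Let $\varphi=h\circ\mathcal D$. In this proof, write $Q=Q_0$, $R=(\|V_i\|)_i$, and $Z=(Z_i)_i$. The change of variables from $(Q,V_1,\dots,V_n)$ to $(Z,Q,R)$ is invertible almost everywhere. It sends $\mu\otimes\gamma^{\otimes n}$ to the product measure $\sigma^{\otimes n}\otimes\mu\otimes\chi_k^{\otimes n}$. The law of $(Z,Q,R)$ given $\mathcal K$ therefore has expected divergence $J$ from this product.

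Let $(Q',R')$ be a conditionally independent copy of $(Q,R)$ given $(Z,\mathcal K)$. The smallest possible error is the average posterior variance. It equals $\mathbb E\,\Gamma$, where
$$
\Gamma=\frac1{2n}\sum_i\big\|\varphi(R_iQ^\top Z_i)-\varphi(R_i'Q'^\top Z_i)\big\|^2 .
$$
Given $\mathcal K$, the chain rule for $(Z,Q,R,Q',R')$ counts the divergence of $Z$ once and the conditional divergence of $(Q,R)$ twice. By convexity, this tuple has divergence at most $2J$ from the corresponding product measure.

Let $f(u)=\mathbb E_{r\sim\chi_k}\varphi(ru)$ and $v_0=\operatorname{Var}_\gamma(\varphi)-\operatorname{Var}_\sigma(f)\ge0$. Under the product measure and given $Q,Q'$, the variable $\Gamma$ is an average of $n$ independent terms in $[0,M^2/2]$. Its conditional mean is
$$
\overline\Gamma=v_0+\frac12\int\|f(Q^\top z)-f(Q'^\top z)\|^2\,d\sigma(z).
$$
By Hoeffding's lemma, $e^{\beta(\overline\Gamma-\Gamma)}$ has expectation at most $e^{\beta^2M^4/(32n)}$ under the product measure. The Donsker–Varadhan inequality then gives, under the true law,
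$$
\mathbb E[\overline\Gamma-\Gamma]\le\inf_{\beta>0}\Big(\frac{2J}\beta+\frac{\beta M^4}{32n}\Big)=\frac{M^2}2\sqrt{J/n}.
$$

The posterior $\nu$ of $Q$ has expected divergence at most $J$ from $\mu$. Transposition preserves this divergence. Proposition 1 and Jensen's inequality give
$$
\mathbb E\,\overline\Gamma=v_0+\mathbb E\int\operatorname{Var}_{Q\sim\nu}\big(f(Q^\top z)\big)\,d\sigma(z)\ge\Psi_k(J)\operatorname{Var}_\gamma(\varphi).
$$

It remains to compare the two variances. The $V_i$ share one distribution, so superadditivity of relative entropy bounds its divergence from $\gamma$ by $J/n$. By Pinsker's inequality, a pair $(V,V')$ of independent samples from it is within total variation distance $\sqrt{J/n}$ of $\gamma^{\otimes2}$. Applying this to $\frac12\|\varphi(V)-\varphi(V')\|^2\in[0,M^2/2]$ gives
$$
\operatorname{Var}_\gamma(\varphi)\ge\operatorname{Var}(h(Y))-\frac{M^2}2\sqrt{J/n}.
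$$
Combining the three estimates with $\Psi_k\le1$ proves the theorem. ∎

For full reconstruction, clipping the decoder to $[a,b]^T$ preserves Assumption 1(a) and gives $M^2=T(b-a)^2$.

### 4.4 Leakage Cost

**How much key information an attack needs.** Fix $m$ and $\delta\in(0,1)$. Let $L^*$ be the infimum of all $L$ for which some $(m,L)$-leak, attack, and nonconstant property have key-averaged error at most $\delta(1-m/k)\operatorname{Var}(h(Y))$. Theorem 1 and (1) give
$$
\frac{q-1}2\log\frac1\delta-\log4\ \le\ L^*\ \le\ \frac{q-1}2\log\frac1\delta+\frac12 .
$$
The two sides differ by less than $2.73$ bits, for every ideal encoding, every $q\ge3$, and every $\delta$. For small leaks, the same results give the more precise estimate
$$
\frac{q-2}2\log\frac1\delta\ \le\ L^*\ \le\ \frac q2\log\frac1\delta .
$$
At $L=0$, the attack meets the bound exactly.

As an example, take $k=32$, the window length used in [1]. Eight independent leaked pairs and eight arbitrary key bits leave an average error of at least $0.45\operatorname{Var}(h(Y))$. With no leak, each attack has error at least $0.73\operatorname{Var}(h(Y))$ on 99% of keys.

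**How many records an imperfect encoder protects.** For independent records without side information, $J=n\varepsilon$. In the limit of Section 3.3, the additive term of Theorem 2 vanishes. The optimal relative error on the axis property then lies between $e^{-2J/(k-2)}$ and $1/(1+2J/k)$. Protection is thus lost at $n$ of order $k/\varepsilon$.

**What the bounds do not cover.** As in [1], the target sets of Theorem 1 need not preserve the relationship between inputs and targets. Theorem 2 does account for knowledge of this relationship. It becomes vacuous when the inputs are highly informative or the encoder is far from Gaussian. Finally, our optimality statements concern the worst property, and a particular property may be better protected.

## 5 Conclusion

The protection of a secret rotation declines gradually under leakage, however irregular the decoder is. Without further key information, $m$ independent leaked pairs remove at most a fraction $m/k$ of the variance of any property. Reducing the remaining error by a factor $\delta$ requires $\frac{k-m-1}2\log_2(1/\delta)$ bits about the key in the worst case, up to a gap below three bits. A similar bound holds for nearly Gaussian encoders. We leave open whether the axis property is exactly the easiest one to reconstruct.

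## A Reconstruction Error of the Axis Attack

The message uses the von Mises–Fisher distribution on $\mathbb S^{q-1}$. For a unit vector $\xi$ and $\kappa\ge0$, its density is proportional to $e^{\kappa\langle\xi,x\rangle}$. Write $\rho(\kappa)\xi$ for its mean and $L(\kappa)$ for its divergence from $\sigma$.

The next estimate compares $\kappa$ with the approximation of Banerjee et al. [17]. Estimates of this type are classical, and we include a proof for completeness.

**Lemma 4.** For $q\ge3$ and $\delta=1-\rho(\kappa)^2$,
$$
L(\kappa)\le\frac{q-1}2\log\frac1\delta+\frac{1-\delta}2\le\frac q2\log\frac1\delta .
$$

*Proof.* The variable $y=\langle\xi,x\rangle$ has density proportional to $e^{\kappa y}(1-y^2)^{(q-3)/2}$. Integration by parts gives $\kappa\,\mathbb E(1-y^2)=(q-1)\rho$. Hence, for $\kappa>0$,
$$
\rho'=\operatorname{Var}(y)=1-\rho^2-\frac{(q-1)\rho}\kappa .
$$
Let $\bar\kappa(\rho)=\rho(q-\rho^2)/(1-\rho^2)$. Wherever $\kappa\ge\bar\kappa(\rho)$, we get $\rho'\ge(1-\rho^2)^2/(q-\rho^2)$, and therefore
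$$
\frac d{d\kappa}\bar\kappa(\rho(\kappa))\ge\frac{q+(q-3)\rho^2+\rho^4}{q-\rho^2}\ge1 .
$$
The difference $\bar\kappa(\rho(\kappa))-\kappa$ starts at zero and has nonnegative derivative wherever it is negative. It is thus never negative.

Differentiating $L(\kappa)=\kappa\rho-\log\int e^{\kappa y}d\sigma$ gives $L'=\kappa\rho'$. Consequently,
$$
L(\kappa)\le\int_0^\rho\bar\kappa(x)\,dx=\frac{q-1}2\log\frac1\delta+\frac{1-\delta}2 .
$$
The second inequality of the lemma follows from $1-\delta\le\log(1/\delta)$. ∎

**Proof of (1).** Let $A$ be the span of the directions of the leaked targets under $\mathcal E$. Write $e=e'+e''$ with $e'\in A$ and $e''\perp A$. The leaked pairs determine $Qe'$ and $\|e''\|$.

Choose a $k\times q$ matrix $F$, as a measurable function of $Z_1,\dots,Z_m$, whose columns form an orthonormal basis of their orthogonal complement. Then $Qe''=\|e''\|F\xi$ for a unit vector $\xi\in\mathbb R^q$. Draw $S$ from the von Mises–Fisher distribution around $\xi$. In the null case where $\dim A<m$ or $e''=0$, send a constant.

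For fixed leaked targets and a uniform key, $\xi$ is uniform, and so is $S$. Hence $\mathrm I(Q;S)=L(\kappa)$. This function is continuous, vanishes at zero, and tends to infinity by Lemma 1. We can therefore choose $\kappa$ with $L(\kappa)=L$.

The attack outputs
$$
\widehat h_i=\big\langle Qe'+\rho\|e''\|FS,\ Z_i\big\rangle .
$$
Fix any key. The vector $Z_i$ is uniform and independent of the leak. We also have $\mathbb E\|e''\|^2=1-m/k$ and, given the leaked targets, $\mathbb E\|\xi-\rho S\|^2=\delta$. Thus
$$
\mathrm{MSE}_Q=\frac1k\Big(1-\frac mk\Big)\delta .
$$
Since $\operatorname{Var}(h_e(Y))=1/k$, Lemma 4 gives (1). ∎

**Full reconstruction.** Take $T=k$ and $\eta\in(0,1)$. For $v\ne0$, let
$$
\mathcal D(v)=\big(1-\eta e^{-\|v\|}\big)\operatorname{diag}(1,\eta,\dots,\eta)\frac v{\|v\|}.
$$
This map is injective and takes values in $[-1,1]^k$. With its inverse as encoder, $Y=\mathcal D(V)$ for $V\sim\gamma$ satisfies Assumption 1.

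Let $e$ be the first coordinate vector. Then $Y$ lies within $2\eta$ of $h_e(Y)\,e$. As $\eta\to0$, the relative error of the reconstruction $\widehat h_i\,e$ therefore tends to $(1-m/k)\delta$.

## B Reconstruction Error of the Mean-Direction Attack

Fix an ideal pair $(\mathcal E,\mathcal D)$, and change the target distribution to that of $Y_i=\mathcal D(R_iU_i)$. Here $R_i\sim\chi_k$, the direction $U_i$ is von Mises–Fisher around $e$ on $\mathbb S^{k-1}$, and all these variables are independent.

Each encoding has divergence $\varepsilon=L(\kappa)$ from $\gamma$. Lemma 4 with $q=k$, together with $\log x\le x-1$, gives
$$
\frac{\rho^2}{1-\rho^2}\ge\frac{2\varepsilon}k .
$$

Fix the key $Q$, and let $\xi=Qe$, so that $\mathbb EZ_j=\rho\xi$. The attack computes
$$
\widehat\xi_i=\frac\rho{1+(n-2)\rho^2}\sum_{j\ne i}Z_j,\qquad\widehat h_i=\langle\widehat\xi_i,Z_i\rangle .
$$
Expanding the square gives
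$$
\mathbb E\|\widehat\xi_i-\xi\|^2=\frac{1-\rho^2}{1+(n-2)\rho^2}\le\frac1{1+2(n-1)\varepsilon/k}.
$$

The vector $Z_i$ is independent of $\widehat\xi_i$, and its density lies between $e^{-2\kappa}$ and $e^{2\kappa}$. The attack's error is therefore at most $e^{2\kappa}\,\mathbb E\|\widehat\xi_i-\xi\|^2/k$, while $\operatorname{Var}(h_e(Y))\ge e^{-2\kappa}/k$. Their ratio is at most
$$
\frac{e^{4\kappa}}{1+2(n-1)\varepsilon/k}.
$$
For fixed $k$, we have $\kappa\to0$ as $\varepsilon\to0$, which proves (2). ∎
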